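# Attractor lengths in sparse Boolean networks with positive, negative and mixed self-regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sign of self-regulation controls the length of attractors in sparse random networks of $N$ genes and their transcription factors, under noiseless synchronous dynamics with AND logic. Below the percolation threshold, we prove that all but a bounded mean number of nodes have period dividing 2 if self-regulation is purely positive, and period dividing 4 if it is purely negative. Mixtures do not interpolate between these cases. If both signs occur in any fixed proportion, the attractor reached from a random state has, with high probability, a length divisible by every integer up to a positive power of $N$. Below the percolation threshold this length is a stretched exponential in $N$, although the network is frozen. Finally, we consider unbiased unidirectional links of large connectivity and take the thermodynamic limit at fixed times. There the dynamics settles if every transcription factor activates all of its constituent genes. Otherwise it approaches no cycle of any period, even when self-regulation is purely negative.

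## 1. Introduction

Random Boolean networks have long served as models of gene regulation, with attractors standing for cell types [1]. The length of these attractors is one of the standard ways to tell their phases apart. In the frozen phase of Kauffman networks, perturbations stay local and typical attractors are short, because few feedback loops remain active [2, 3]. A related analysis for neuronal networks is given in [4]. Even in critical networks with one input per node, the longest attractor typically has length only $\exp[(1/8+o(1))\ln^2N]$ [5].

In bipartite models, genes synthesise transcription factors (TFs), which in turn regulate genes [6]. Hurry, Mozeika and Annibale [7] added self-regulation to such a model, by letting a TF regulate its own constituent genes with finite probability. This creates an extensive number of feedback loops of length two. In simulations they found 2-cycles when all self-regulation was positive and 4-cycles when all of it was negative, and they suggested that this sign alone fixes the type of attractor. Here we ask what happens when both signs are present. We also ask why, and how far, the rule for a single sign holds.

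The classical period theorems do not answer these questions. Threshold networks have period at most 2 when the couplings are symmetric [8], and period 4 when they are antisymmetric and the Ising fields vanish [9]. The present model has unidirectional links and non-zero fields. Other results restrict the graph instead. They cover acyclic networks [10], networks whose only loops are self-loops [11, 12], and monotone networks on caterpillars [13].

We first prove a period theorem for all networks with signed interactions and no loop longer than two, provided that positive and negative loops do not meet. It allows arbitrary weights and thresholds, and it explains the numbers 2 and 4. We then show that any fixed mixture of signs makes the attractor reached from a random state at least stretched exponentially long, however sparse the network. Such attractors are far longer than those of the critical networks of [5], and they arise from components that are trees. Lastly, for unbiased links of large connectivity, we show that the rule for negative self-regulation fails in the thermodynamic limit.

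The model is defined in Sec. 2, and the period theorem is proved in Sec. 3. In Sec. 4 we apply it to random networks with one sign of self-regulation, and in Sec. 5 we treat mixed signs. Sec. 6 concerns the thermodynamic limit, and Sec. 7 discusses what remains open. The longer proofs are in the appendices.

## 2. Model definitions

We use the nonlinear model of [7] at zero noise. There are $N$ genes with states $s_i\in\{0,1\}$ and $P=\lfloor\alpha N\rfloor$ TFs with states $\tau_\mu\in\{0,1\}$. Gene $i$ is a *constituent* of TF $\mu$ if $\eta_i^\mu=1$, and $\mu$ *regulates* $i$ if $\xi_i^\mu\neq0$. All nodes are updated together:

$$
s_i(t+1)=\mathbb 1\Big[\sum_\mu\xi_i^\mu\tau_\mu(t)\ge0\Big],\qquad
\tau_\mu(t+1)=\prod_{j:\,\eta_j^\mu=1}s_j(t). \tag{1}
$$

An empty product equals 1. This convention and the treatment of zero fields correspond to the thresholds $\vartheta_i=\epsilon$ and $\vartheta_\mu=-c_\mu+\epsilon$ of [7], with $\epsilon\downarrow0$.

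The pairs $(\eta_i^\mu,\xi_i^\mu)$ are independent. We have $\eta_i^\mu=1$ with probability $c/N$, and

$$
\mathbb P(\xi_i^\mu=\pm1\mid\eta_i^\mu=1)=p\,\frac{1\pm b}{2},\qquad
\mathbb P\Big(\xi_i^\mu=\pm\frac1d\ \Big|\ \eta_i^\mu=0\Big)=\frac dN\,\frac{1\pm a}{2}, \tag{2}
$$

with $\xi_i^\mu=0$ otherwise. The parameters $\alpha,c,d>0$, $p\in(0,1]$ and $a,b\in[-1,1]$ are fixed as $N\to\infty$. A pair with $\eta_i^\mu\xi_i^\mu\ne0$ is a *bidirectional link*. Self-regulation is positive for $b=1$, negative for $b=-1$, and mixed for $|b|<1$.

In a *random initial state*, each node equals 1 independently with a fixed probability $\rho\in(0,1)$. We write $L$ for the length of the attractor reached from such a state, and $L_{\max}$ for the length of the longest attractor. The length of an attractor is the least common multiple of the periods of its nodes. "With high probability" means with probability tending to one as $N\to\infty$.

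We draw a positive arc from each gene to every TF of which it is a constituent. From each TF we draw an arc, with the sign of $\xi_i^\mu$, to every gene that it regulates. A *loop* is a directed cycle without repeated nodes, and it is *long* if it has more than two arcs. The sign of a loop or walk is the product of the signs of its arcs. The 2-loops are exactly the bidirectional links.

The mean number of two-step directed paths ending at a gene tends to

$$
\lambda=\alpha c\,(d+pc), \tag{3}
$$

and $\lambda=1$ is the percolation threshold. For $\lambda<1$ the network is frozen: flipping a randomly chosen node can only ever affect a bounded mean number of nodes (see Appendix C.2).

## 3. Periods in networks without long loops

In this section we consider any finite Boolean network $x_v(t+1)=f_v(x(t))$ on a signed directed graph with no arc from a node to itself. Each $f_v$ depends only on the in-neighbours of $v$. It is non-decreasing in those joined to $v$ by a positive arc, and non-increasing in the others. The dynamics (1) has this form, and so does its variant with OR logic.

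**Theorem 1.** *Suppose that either every 2-loop is positive and $\ell=2$, or no node lies on both a positive and a negative 2-loop and $\ell=4$.*

*(i) If there is no long loop, then every trajectory satisfies $x(t+\ell)=x(t)$ for all $t>3h+2$. Here $h$ is the number of arcs in the longest directed path.*

*(ii) In general, on every attractor, each node that cannot be reached from a long loop has period dividing $\ell$.*

The idea is to trace a violation of periodicity backwards in time. Because the variables are Boolean, the resulting walk cannot remain in one part of the graph.

*Proof.* Put $\Delta_v(t)=x_v(t+\ell)-x_v(t)$. If $\Delta_v(t+1)\neq0$, then some input of $v$ has moved in a direction that can cause this change. That is, there is an arc $u\to v$ with

$$
\Delta_u(t)=\operatorname{sign}(u\to v)\,\Delta_v(t+1). \tag{4}
$$

Moreover, for every node $v$ and time $t$,

$$
\Delta_v(t)=\Delta_v(t+\ell)\neq0\quad\text{is impossible}, \tag{5}
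$$

since it would give $|x_v(t+2\ell)-x_v(t)|=2$.

Assume that there is no long loop and that $\Delta_v(t)\neq0$. Iterating (4) gives a walk $w_0\to w_1\to\dots\to w_t=v$ with $\Delta_{w_k}(k)\neq0$, along which $\Delta$ is multiplied by the sign of each arc. A closed walk of length 2 is a 2-loop, and a closed walk of length 4 consists of two 2-loops, possibly equal, with a common node. Under either hypothesis, therefore, every closed walk of length $\ell$ is positive. By (5),

$$
w_k\neq w_{k+\ell}\qquad(0\le k\le t-\ell). \tag{6}
$$

Now follow the walk and erase each loop as soon as it closes. What remains at each stage is a directed path. Since all loops have length two, each step either appends a node to this path or deletes its last node. Record these steps as $\mathsf F$ and $\mathsf B$, respectively. No prefix of the resulting word has more letters $\mathsf B$ than $\mathsf F$.

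For $\ell=2$, (6) forbids the pattern $\mathsf{FB}$. So there is no $\mathsf B$, and $t\le h$.

For $\ell=4$, (6) forbids $\mathsf{FFBB}$ and $\mathsf{FBFB}$. We claim that every $\mathsf B$ beyond position 2 is immediately preceded by $\mathsf{FF}$. Consider the first exception. If it follows a $\mathsf B$, then either the word contains $\mathsf{FFBB}$ or it begins with $\mathsf{FBB}$. If it follows $\mathsf{BF}$, then the word contains $\mathsf{FBFB}$. Each case is impossible, which proves the claim.

Hence there are at most $(t+1)/3$ letters $\mathsf B$, and the final path has at least $(t-2)/3$ arcs. Thus $t\le3h+2$, which proves (i).

For (ii), the nodes that cannot be reached from a long loop receive no arcs from the other nodes. They form a network to which (i) applies. ∎

## 4. Self-regulation of a single sign

Below the percolation threshold, few nodes lie downstream of a long loop, so Theorem 1 applies to almost the whole network. When $p=b=1$ we can go well above the threshold, because an active TF sustains its own constituents unless one of them has more than $d$ inhibitors. To cover both situations, define

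$$
\Lambda=\begin{cases}\lambda\;\mathbb P\big(\mathrm{Poisson}(\alpha d(1-a)/2)>d-1\big)&\text{if }p=b=1,\\[2pt] \lambda&\text{otherwise.}\end{cases} \tag{7}
$$

**Theorem 2.** *Let $b=1$ and $\ell=2$, or $b=-1$ and $\ell=4$, and suppose that $\Lambda<1$. There is a set $Z$ of nodes, determined by the network, with*

$$
\mathbb E|Z|=O(1),\qquad \mathbb P(Z\neq\emptyset)\le\sum_{k\ge2}\frac{\Lambda^k}{k}+o(1),
$$

*such that on every attractor all nodes outside $Z$ have period dividing $\ell$. In particular $L_{\max}\le\ell\,2^{|Z|}$, so $L_{\max}$ is bounded in probability.*

The proof is in Appendix A. As an illustration, the simulations in [7] include $c=1$ and $a=0$, with $d=3$ or $d=15$. For $\alpha=p=b=1$ these networks have $\lambda=4$ and $\lambda=16$, but $\Lambda\approx0.76$ and $\Lambda\approx0.164$. In the second case, for large $N$, every attractor has length at most 2 with probability above $0.98$.

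## 5. Self-regulation of mixed sign

### 5.1. Trees with a prescribed period

The sign hypothesis of Theorem 1 cannot be dropped. Take two genes and two TFs. The first TF has both genes as constituents, inhibits gene 1 and activates gene 2. The second has gene 2 as its only constituent and inhibits it. This network is a path of three bidirectional links, and two steps of (1) give

$$
(s_1,s_2)\mapsto\big(1-s_1s_2,\ 1-s_2+s_1s_2\big),\qquad 00\mapsto11\mapsto01\mapsto10\mapsto11. \tag{8}
$$

All of its attractors therefore have length divisible by 3.

The TF with two constituents is essential. If no TF has more than one constituent and there is no long loop, then the two-step gene dynamics is a threshold network whose only loops are self-loops. Its period is at most 2, whatever the signs [12, Corollary 1].

With TFs that have two constituents, any divisor can be obtained from a tree of logarithmic size.

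**Proposition 3.** *There is an absolute constant $C$ with the following property. For every integer $m\ge2$ there is a gene–TF network $\mathcal T_m$ with an attractor of length divisible by $m$. Its links are all bidirectional, with $\xi_i^\mu=\pm1$, and they form a tree with at most $C\ln m$ nodes and degrees at most $C$.*

The size is optimal up to the constant, since $n$ nodes have only $2^n$ states. The construction is given in Appendix B. Building computations from clocks and gates is a familiar technique for automata networks [14, 15], and trees with periods linear in their size are known for sequential bi-threshold dynamics [16]. Here the tree must use only the links allowed by (2), and we need every $m$ at logarithmic size.

### 5.2. Stretched exponential attractors in the frozen phase

A sparse random network contains every bounded-degree tree of sufficiently small logarithmic size as a separate component. These components run independently, so their periods combine through a least common multiple. This is the same arithmetic as for the loops of one-input networks [2, 5], but there are now polynomially many different periods.

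**Theorem 4.** *Let $|b|<1$.*

*(i) For all values of the other parameters there is $\gamma>0$ such that, with high probability, $L$ is divisible by every positive integer $m\le N^\gamma$. Also, with high probability, every attractor has length divisible by 3.*

*(ii) If $\lambda<1$, there is also $\gamma'<1$ such that, with high probability,*

$$
\exp\big(N^{\gamma}/2\big)\le L\le L_{\max}\le\exp\big(N^{\gamma'}\big).
$$

The proof is in Appendix C. Theorems 2 and 4 show that, throughout the region $\lambda<1$, the attractor length is bounded in probability exactly when $b=\pm1$. The law of the unsigned graph does not depend on $b$, so the change is due entirely to the signs.

## 6. Self-overlap in the thermodynamic limit

The cycles in [7] were detected through the self-overlap of a trajectory. We consider its thermodynamic limit at even times, starting from a random initial state:

$$
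\Gamma(n,n')=\lim_{N\to\infty}\frac1N\sum_i\mathbb E\big(s_i(2n)-s_i(2n')\big)^2. \tag{9}
$$

The limit exists (Appendix D.1). Convergence to a 4-cycle would imply $\Gamma(n,n+2)\to0$. Convergence to a cycle of any period would imply $\Gamma(n,n+k)\to0$ for some $k\ge1$.

**Theorem 5.** *Let $a=0$ and fix $\alpha,c,p,b$. There are constants $d_0,\kappa_0>0$ such that the following hold for every $d\ge d_0$.*

*(i) If $p=b=1$, then $\sup_{n'>n}\Gamma(n,n')\to0$ as $n\to\infty$.*

*(ii) Otherwise, there is $n_0$ such that $\Gamma(n,n')\ge\kappa_0$ for all $n'>n\ge n_0$.*

Part (ii) includes the case $p=1$, $b=-1$, in which every TF inhibits all of its constituents. In this limit, therefore, the sign of self-regulation does not by itself determine the long-time behaviour.

The proof is in Appendix D. Part (ii) rests on the amplification of small Hamming distances by threshold units, which is familiar from diluted asymmetric networks [17, 18]. Self-regulation prevents the usual closed recursion for this distance, because a gene remembers its past. We obtain a closed inequality instead, by using times at which the input field erases that memory.

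## 7. Discussion

The periods 2 and 4 have a common origin that requires no symmetry of the couplings. When positive and negative 2-loops do not meet, a violation of periodicity has to keep travelling through the network, and only a long loop can sustain it. When they do meet, trees can count modulo any integer. A fixed fraction of links of the minority sign, however small, then gives very long attractors without any spreading of damage. Attractor length is thus not a test for chaos in networks with self-regulation.

Several questions remain open.

- Our exponent $\gamma$ is very small, so simulations should see only small motifs such as (8). We do not know whether $\ln\ln L/\ln N$ converges for $\lambda<1$, or whether the shortest attractor is also stretched exponentially long.
- Theorem 5 takes $N\to\infty$ first. It does not exclude that a finite network reaches a short cycle after a transient that diverges with $N$.
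- We have not computed $d_0$. The 4-cycles seen in [7] at $b=-1$, $d=15$ are neither proved nor contradicted by our results, and it would be interesting to locate the connectivity at which they disappear.

## Appendix A. Proof of Theorem 2

### A.1. The case $(p,b)\neq(1,1)$

Let $Z$ be the set of nodes reachable from a long loop, including the nodes on such loops. By Theorem 1(ii), all other nodes have period dividing $\ell$. An attractor therefore has at most $\ell\,2^{|Z|}$ states.

A *lasso* is a long loop together with a directed path of $r\ge0$ arcs that starts on the loop and is otherwise disjoint from it. Every node of $Z$ is the endpoint of the path of some lasso.

The arcs of a lasso involve distinct gene–TF pairs, so they are present independently. A gene-to-TF arc has probability $c/N$, and a TF-to-gene arc has probability at most $(d+pc)/N$. The expected number of loops with $k\ge2$ genes is thus at most $\lambda^k/k$, which bounds $\mathbb P(Z\ne\emptyset)$ as claimed. The expected number of lassos with given $k$ and $r$ is at most

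$$
2\max(1,\alpha c,d+pc)\,\lambda^{k+\lfloor r/2\rfloor}. \tag{A.1}
$$

For $\lambda<1$ this is summable over $k$ and $r$, so $\mathbb E|Z|=O(1)$.

### A.2. The case $p=b=1$

Call a gene *exposed* if it has more than $d$ inhibitory regulators. Let $G'$ be the subgraph induced by all TFs and the exposed genes. Let $Z'$ be the set of nodes reachable within $G'$ from a long loop of $G'$, and let $Z$ consist of $Z'$ and its out-neighbours.

Fix an attractor, extend it to all integer times, and define $\Delta$ as in Sec. 3 with $\ell=2$. Let $D$ be the set of nodes at which $\Delta$ is not identically zero, and let $D'$ be the part of $D$ in $G'$. Since $\Delta_v$ sums to zero over a period, it takes the value $-1$ for every $v\in D$. We show that $D\subseteq Z$.

Suppose that a TF $\mu$ has $\Delta_\mu(t+1)=-1$. Then $\tau_\mu(t+1)=1$, and some constituent $j$ has $s_j(t)=1$ and $s_j(t+2)=0$. The field on $j$ at time $t+1$ is negative, although $\mu$ contributes $+1$ and each inhibitor contributes at least $-1/d$. Hence $j$ is exposed. So whenever $\Delta_v(t+1)=-1$, the predecessor in (4) can be chosen in $D'$. For a gene $v$ this is automatic, since all TFs belong to $G'$.

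Let $S$ be a strongly connected component of the graph induced on $D'$ that receives no arc from the rest of $D'$. Suppose that $S$ contains no long loop. Then every arc within $S$ lies on a 2-loop, and is therefore positive. Starting at a node of $S$ with $\Delta=-1$, we obtain an infinite backward walk in $S$ along which $\Delta=-1$. Its first repeated node closes a loop, necessarily of length 2, and this contradicts (5).

Every such component $S$ therefore contains a long loop. Every node of $D'$ is reachable within $D'$ from such a component, so $D'\subseteq Z'$. By (4), each remaining gene of $D$ has a regulator in $D'$. Hence $D\subseteq Z$.

It remains to count. Each node of $Z$ is the endpoint of a lasso in which at most one gene is not exposed. Given the arcs of a lasso, its genes are exposed independently, because the exposure of $i$ depends only on the pairs $(i,\mu)$. Exactly one lasso arc enters a given gene, and the arcs leaving it belong to positive bidirectional links. Each conditional probability of exposure is thus at most

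$$
\pi_N=\mathbb P\Big(\mathrm{Bin}\big(P,\tfrac{d(1-a)}{2N}\big)>d-1\Big).
$$

The bound (A.1) gains a factor $\pi_N^{\,k+\lfloor r/2\rfloor-1}$. Likewise, the expected number of loops of $G'$ with $k\ge2$ genes is at most $(\lambda\pi_N)^k/k$. Since $\lambda\pi_N\to\Lambda<1$, both estimates in the theorem follow. ∎

## Appendix B. Proof of Proposition 3

### B.1. Reduction to threshold trees

A *threshold tree* is a finite tree with weights $J_{uv},J_{vu}\in\{\pm1\}$ on each edge, integer thresholds $k_v\ge1$, and dynamics

$$
y_v(t+1)=\mathbb 1\Big[\sum_{u\sim v}J_{vu}\,y_u(t)\ge k_v\Big]. \tag{B.1}
$$

Call a state *one-sided* if its active vertices, those with $y_v=1$, all lie in one class of the bipartition of the tree. Since $k_v\ge1$, the next state is then one-sided in the other class.

We turn a threshold tree into a gene–TF network as follows.

- Each vertex becomes a gene, with $s_v=1-y_v$.
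- Each edge $uv$ becomes a TF with constituents $u$ and $v$. It regulates $v$ with weight $J_{vu}$ and $u$ with weight $J_{uv}$.
- Put $n_v=k_v-1-\sum_{u\sim v}J_{vu}$. We add $|n_v|$ TFs whose only constituent is $v$, each regulating $v$ with weight $\operatorname{sgn}n_v$.

The result is a tree of bidirectional links. Two steps of (1) send $s_v$ to $\mathbb 1[s_v(n_v+\sum_{u\sim v}J_{vu}s_u)\ge0]$. Equivalently,

$$
y_v\mapsto(1-y_v)\,\mathbb 1\Big[\sum_{u\sim v}J_{vu}\,y_u\ge k_v\Big].
$$

In a one-sided state an active vertex has no active neighbour, so the factor $1-y_v$ is redundant. At even times the genes therefore follow (B.1).

It is now enough to construct a threshold tree with $O(\ln m)$ vertices, bounded degrees and thresholds, and a one-sided orbit whose eventual period is divisible by $m$. Below, all weights are $+1$ and all thresholds are 1 unless stated otherwise.

### B.2. Clocks

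Fix $K\ge3$. Take a path with one vertex at each of the levels $1,\dots,K-1$. Attach two vertices of level $0$ to its first vertex, and two of level $K$ to its last. Call all of these *main* vertices. Give each main vertex $u$ a new leaf $\hat u$, with $J_{u\hat u}=-1$.

Put $\phi_j(t)=\mathbb 1[t\equiv\pm j\bmod 2K]$. For $u$ at level $j$, set

$$
y_u(t)=\phi_j(t),\qquad y_{\hat u}(t)=\phi_j(t-1).
$$

The states of the main neighbours of $u$ sum to $\phi_j(t-1)+\phi_j(t+1)$. Indeed, both expressions equal $\phi_1(t)$ for $j=0$, equal $2\phi_0(t)+\phi_2(t)$ for $j=1$, and equal $\phi_{j-1}(t)+\phi_{j+1}(t)$ for $2\le j\le K-2$. The last two levels are symmetric to the first two. The field on $u$ is therefore $\phi_j(t+1)$, so these states form an orbit of (B.1). It is a pulse bouncing between the two ends of the path.

A *clock* consists of two copies of this tree, run in phase and identified at one level-0 vertex $e$, which is given threshold 2. The field on $e$ is $2\phi_0(t+1)$. We may therefore join $e$ to one outside vertex, with weight $+1$, without changing the orbit of the clock.

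The output $e$ is active exactly once every $2K$ steps, at any phase that we choose. If this phase is even, the vertices active at time 0 are at even distance from $e$.

### B.3. Registers

Take any tree and call its vertices *registers*. Give each register $x$ two new leaves, a *hold port* and a *negation port*. Subdivide each edge $xx'$ between registers by an *edge port*.

For each port choose a set $O\subseteq\mathbb Z_K$. For each $r\in O$, join the port to a separate clock whose output is active at the times $t\equiv2r\bmod 2K$. The sum $g$ of these outputs is always 0 or 1. The whole graph is still a tree.

We give the hold, negation and edge ports the respective rules

$$
\mathbb 1[g+x\ge2],\qquad \mathbb 1[g-x\ge1],\qquad \mathbb 1[g+x+x'\ge3],
$$

where $x$ and $x'$ also denote the states of the registers. Each register computes the OR of its ports. We start with all ports inactive, which gives a one-sided state.

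Call the two steps from time $2r$ to time $2r+2$ *round* $r$. A port is *open* in this round if $r\bmod K$ belongs to its set $O$. In each round, a register becomes the OR of the values $x$, $\neg x$ and $x\wedge x'$ supplied by its open ports.

By default only the hold ports are open, and nothing changes. We obtain four instructions:

| Open ports of $x$ | Effect |
|---|---|
| none | $x\leftarrow0$ |
| hold and negation | $x\leftarrow1$ |
| negation | $x\leftarrow\neg x$ |
| edge port to $x'$ | $x\leftarrow x\wedge x'$ |

The last instruction leaves $x'$ unchanged, since $x'\vee(x\wedge x')=x'$. Setting $x$ to 1 and then applying this instruction copies $x'$ into $x$. Instructions on disjoint sets of registers can share a round. By choosing the sets $O$, we can thus make the tree repeat any fixed program of $K$ rounds.

### B.4. A counter

Let $n=\lceil\log_2m\rceil$. Consider a line of $n$ cells holding the digits of $z=\sum_jz_j2^{j-1}$, and a single head carrying a direction and a bit $\beta$. Initially $z=0$, and the head is at cell 1, moving right, with $\beta=1$.

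- A right-moving head at cell $j$ replaces $(z_j,\beta)$ by $(z_j\oplus\beta,\ \beta\wedge\neg z_j)$. It then moves right, or reverses in place if $j=n$.
- A left-moving head at cell $j$ overwrites $z_j$ with the $j$th binary digit of $m-1$ if $\beta=1$. It then moves left or, if $j=1$, reverses in place and sets $\beta=1$.

The rightward sweep subtracts 1 modulo $2^n$, and ends with $\beta=1$ exactly when $z$ was 0. Each round trip therefore takes $2n$ steps and sends $z$ to $z-1\bmod m$.

The state of a cell, including the head if present, takes a bounded number of bits. Its next state is a function of the states of cells $j-1$, $j$ and $j+1$. This function comes from a finite list that does not depend on $m$.

Represent each cell by a hub register adjacent to a bounded number of other registers, some holding its state and the rest spare. Join the hubs in a path. Values can be copied through the hubs, and AND and NOT can be evaluated on them. A program of bounded length therefore writes the next state of cell $j$ into its spare registers, while changing only those registers and the hubs of cells $j-1$, $j$ and $j+1$.

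Run these programs in three batches, according to $j\bmod3$. Then let all cells copy their new states into place. After padding with idle rounds, one step of the line takes $K$ rounds, where $K$ is an absolute constant.

The resulting threshold tree has $O(n)$ vertices, bounded degrees, and thresholds at most 3. Sampled every $4Kn$ time steps, the value $z$ has minimal period $m$. Any eventual period of the orbit is also a period of this sampled sequence, and is therefore divisible by $m$. The same argument applies to the gene–TF network of B.1, sampled every $8Kn$ steps. ∎

## Appendix C. Proof of Theorem 4

### C.1. Lower bound

Fix a state on the attractor of $\mathcal T_m$ given by Proposition 3. Suppose that $\mathcal T_m$ has $g$ genes and $f$ TFs, and put $n=g+f\le C\ln m$. Let $Y_m$ count the connected components of the random network that are isomorphic to $\mathcal T_m$, with the correct weights and initial state. The estimates below are uniform over $2\le m\le N$.

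A gene–TF pair is linked with probability $q\le(c+d)/N$. A given injective placement of $\mathcal T_m$ yields such a component with probability at least

$$
\Big(\frac{cp(1-|b|)}{2N}\Big)^{n-1}(1-q)^{n(N+P)}\min(\rho,1-\rho)^n.
$$

For large $N$ there are at least $(N/2)^g(P/2)^f$ placements. Each component is counted at most $nC^n$ times, since the tree is connected and its degrees are at most $C$. Hence $\mathbb EY_m\ge Ne^{-C_1n}$ for a constant $C_1$ that depends only on the parameters.

Choose $0<\gamma<1/2$ with $CC_1\gamma\le1/2$. Then $\mathbb EY_m\ge N^{1/2}$ for all $m\le N^\gamma$.

Two distinct overlapping sets of nodes cannot both be components. For two disjoint sets, the two events share only the requirement that the $2gf$ pairs between them be unlinked. Their joint probability is therefore $(1-q)^{-2gf}$ times the product of their probabilities. Chebyshev's inequality gives

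$$
\mathbb P(Y_m=0)\le\frac1{\mathbb EY_m}+O\Big(\frac{n^2}{N}\Big)=O(N^{-1/2}).
$$

By a union bound, with high probability $Y_m\ge1$ for all $2\le m\le N^\gamma$. Each of these integers then divides $L$. The prime number theorem gives $\ln\operatorname{lcm}(1,\dots,x)\sim x$, so $L\ge\exp(N^\gamma/2)$ for large $N$.

The same estimate shows that, with high probability, the network contains the example (8) as a component. Every attractor then has length divisible by 3.

### C.2. Upper bound

Let $\lambda<1$, and let $U_v$ be the set of nodes from which $v$ can be reached, including $v$. This set evolves autonomously, so on any attractor the period of $v$ is at most $2^{|U_v|}$.

Explore $U_v$ backwards, examining only the pairs that join the current node to undiscovered nodes. No pair is examined twice. Thus $|U_v|$ is stochastically dominated by the size of a branching process in which a gene has $\mathrm{Bin}(P,(d+pc)/N)$ children and a TF has $\mathrm{Bin}(N,c/N)$ children.

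Choose $u$ with $c<u<1/(\alpha(d+pc))$, and put $x=1+\epsilon$ and $y=1+u\epsilon$. For small $\epsilon>0$ there is $z>1$ such that

$$
z\,e^{\alpha(d+pc)(y-1)}\le x,\qquad z\,e^{c(x-1)}\le y.
$$

Induction on the number of generations gives $\mathbb Ez^{|U_v|}\le x$ for genes and $\mathbb Ez^{|U_v|}\le y$ for TFs. In particular, the mean size of an upstream set is bounded. By double counting, so is the mean size of the downstream set of a random node, as stated in Sec. 2.

Put $k=\lfloor\frac12\log_2N\rfloor$. Then

$$
\ln L_{\max}\le\ln\operatorname{lcm}(1,\dots,2^k)+\ln2\sum_v|U_v|\,\mathbb 1[|U_v|>k].
$$

The first term is $O(N^{1/2})$. The second has mean $O(Nz^{-k/2})=O(N^{1-\delta})$ for some $\delta>0$. Markov's inequality gives the claim for any $\gamma'$ with $\max(1/2,1-\delta)<\gamma'<1$. ∎

## Appendix D. Proof of Theorem 5

### D.1. The limiting tree

The state of a node at time $t$ depends only on its backward neighbourhood of depth $t$. For fixed $t$, the binomial numbers of neighbours met in exploring this neighbourhood converge to Poisson variables. The probability of an additional link among the explored nodes tends to zero. The neighbourhood therefore converges in total variation to that of the following random tree.

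- Each gene has $\mathrm{Poisson}(\alpha d)$ unidirectional regulators and, independently, $\mathrm{Poisson}(\alpha cp)$ new TFs joined to it bidirectionally.
- Each TF has $\mathrm{Poisson}(c)$ new constituents, each joined to it bidirectionally with probability $p$.

Signs and initial states are independent, with the laws given in Sec. 2.

We index genes by $\sigma^j_n=s_j(2n)$ and TFs by $T^\mu_n=\tau_\mu(2n+1)$. Then $\Gamma(n,n')$ is the probability that a root gene takes different values at $n$ and $n'$. Let $T=(T_n)_{n\ge0}$ be the trajectory of the root when the root is a TF.

A gene does not influence the subtrees of its unidirectional regulators. Hence

$$
\sigma^j_{n+1}=\mathbb 1\Big[H^j_n+d\sum_{\mu\text{ bidirectional}}\xi_j^\mu T_n^\mu\ge0\Big],
$$

where the process $H^j$ has the law of

$$
H_n=\sum_{k=1}^M\epsilon_kT_n^{(k)}. \tag{D.1}
$$

Here $M$ is $\mathrm{Poisson}(\alpha d)$, the $\epsilon_k$ are uniform signs, and the $T^{(k)}$ are copies of $T$, all independent.

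### D.2. Settling for $p=b=1$

Put $\zeta=\sup_n\mathbb P(H_n<1-d)$. We have $\mathbb Ee^{-\theta H_n}\le e^{\alpha d(\cosh\theta-1)}$. Markov's inequality with a small fixed $\theta>0$ shows that $\zeta$ is exponentially small in $d$.

Say that a node *drops at* $n$ if it equals 1 at index $n$ and 0 at index $n+1$. Let $q_n=\mathbb P(T_{n+1}\ne T_n)$, and let $q_n^-$ be the probability that the root TF drops at $n$.

If a TF drops at $n$, then so does one of its constituents $j$. The TF still activates $j$ at index $n$, so $H_n^j<-d$. If $n\ge1$, the total field on $j$ has decreased between $n-1$ and $n$. Thus either $H^j_n\ne H^j_{n-1}$, or a TF joined bidirectionally to $j$ drops at $n-1$.

In the second case we repeat the argument. No node drops at two consecutive indices, so the resulting walk never backtracks. A drop of the root at $n$ therefore yields a path of bidirectional links from the root, through genes $j_0,\dots,j_k$ with $k\le n$, such that:

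- $H^{j_r}_{n-r}<-d$ for all $r\le k$;
- either $k=n$, or $H^{j_k}_{n-k}\neq H^{j_k}_{n-k-1}$.

The expected number of bidirectional paths from the root that end at their $(k+1)$th gene is $c(\alpha c^2)^k$. Given the bidirectional cluster of the root, the processes $H^j$ of its genes are independent copies of $H$. Hence

$$
q_n^-\le\sum_{k=0}^nc\,(\alpha c^2\zeta)^k\,e_{n-k},
$$

where $e_0=\zeta$ and $e_m=\mathbb P(H_m<-d,\ H_m\ne H_{m-1})$ for $m\ge1$.

On the event defining $e_m$, some term of (D.1) changes between $m-1$ and $m$, and the other terms sum to less than $1-d$ at index $m$. Since $M$ is Poisson, the expected number of such terms is $\alpha d\,q_{m-1}\mathbb P(H_m<1-d)$. So $e_m\le\alpha d\zeta q_{m-1}$.

Let $Q=\sum_{n\le n_1}q_n$. Rises and drops alternate, so for $\alpha c^2\zeta\le1/2$ we obtain

$$
Q\le1+2\sum_{n\le n_1}q_n^-\le1+4c\zeta(1+\alpha dQ).
$$

For large $d$ this bounds $Q$ uniformly in $n_1$. Thus $T$ is almost surely eventually constant.

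Now consider a root gene. Its unidirectional regulators are copies of $T$. Seen from one of its bidirectional regulators, the tree is the TF-rooted tree with $1+\mathrm{Poisson}(c)$ constituents at the root. This law is absolutely continuous with respect to the original one. All of the finitely many regulators are therefore eventually constant, and so is the gene. This proves (i).

### D.3. Persistent change for $(p,b)\ne(1,1)$

In this subsection, the constants $w$, $w'$, $R$, $\kappa$ and $\kappa_i$ are positive and depend only on $\alpha,c,p,b$. We take $d$ large in terms of these parameters.

**A reference gene.** Put $\chi=1$ if $b<1$, and $\chi=0$ otherwise. Let $\sigma_0$ be Bernoulli$(\rho)$, independent of $H$, and define

$$
\sigma_{n+1}=\mathbb 1[H_n\ge\chi d\,\sigma_n]. \tag{D.2}
$$

For $\chi=1$, this describes a gene whose only bidirectional link is a negative one, to a TF with no other constituent. For $\chi=0$, which implies $p<1$, it describes a gene with no bidirectional link.

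A root gene is of this type with probability $w'>0$. With probability $w>0$, a root TF has a single constituent of this type, and then $T$ has the law of $\sigma$. With probability $e^{-c}$ it has no constituent, and then $T\equiv1$.

Fix $k\ge1$, write $n'=n+k$, and put $\delta_n=\mathbb P(\sigma_n\ne\sigma_{n'})$. We will prove that

$$
\delta_{n+1}\ge\kappa\min\big(\sqrt d\,\delta_n,\sqrt{\delta_n}\big)\qquad(n\ge1). \tag{D.3}
$$

**Decomposition of the field.** Let $\mathbf H=(H_{n-1},H_n,H_{n'-1},H_{n'})$. For $v\in\{0,1\}^4$, let $\nu_v$ be the probability that $T$ shows the pattern $v$ at these four indices. Poisson splitting gives

$$
\mathbf H=\sum_vA_v\,v.
$$

The $A_v$ are independent, and each is a difference of two independent $\mathrm{Poisson}(\alpha d\nu_v/2)$ variables.

We use the following consequence of the local central limit theorem. If $\nu_v$ is bounded below, then $\mathbb P(A_v=x)$ is at least a constant times $d^{-1/2}$, uniformly over integers $|x|\le C\sqrt d$, for any fixed $C$ and large $d$. This applies to the pattern $\mathbf 1=(1,1,1,1)$, since $\nu_{\mathbf 1}\ge e^{-c}$.

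Call $(1,0,1,0)$ and $(0,1,0,1)$ the *alternating* patterns. Let $\mathbf W$ be $\mathbf H$ with the term $A_{\mathbf 1}\mathbf 1$ removed, and possibly also the term of one alternating pattern. Put $X=W_4-W_2=H_{n'}-H_n$. Then

$$
V:=\mathbb EX^2=\alpha d\,\mathbb P(T_n\ne T_{n'})\ge\alpha wd\,\delta_n.
$$

Write $V_*=\min(V,\sqrt V)$ and $R=8\sqrt\alpha$. We claim that

$$
\mathbb E\big[\,|X|\,\mathbb 1[\|\mathbf W\|_\infty\le R\sqrt d\,]\,\big]\ge V_*/4. \tag{D.4}
$$

Since $\mathbb EX^4=V+3V^2$, Hölder's inequality gives $\mathbb E|X|\ge V/\sqrt{1+3V}\ge V_*/2$. Also $\mathbb EW_j^2\le\alpha d$, and the joint cumulant of $(X,X,W_j,W_j)$ is at most $V$. Therefore, for $\alpha d\ge1$,

$$
\mathbb E[X^2W_j^2]\le V\,\mathbb EW_j^2+2(\mathbb E[XW_j])^2+V\le4\alpha dV.
$$

We use $|X|\le X^2$ when $V\le1$, and the Cauchy–Schwarz inequality when $V>1$, to obtain $\mathbb E[|X|W_j^2]\le4\alpha dV_*$. The event $\|\mathbf W\|_\infty>R\sqrt d$ thus contributes at most $16\alpha V_*/R^2=V_*/4$ to $\mathbb E|X|$. This proves (D.4).

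**Proof of (D.3) for $\chi=0$.** Take $\mathbf W=\mathbf H-A_{\mathbf 1}\mathbf 1$, and condition on a value of $\mathbf W$ with $\|\mathbf W\|_\infty\le R\sqrt d$. There are $|X|$ values of $A_{\mathbf 1}$, all of size $O(\sqrt d)$, for which exactly one of $H_n$ and $H_{n'}$ is negative. Each of them gives $\sigma_{n+1}\ne\sigma_{n'+1}$. By the local limit bound and (D.4), $\delta_{n+1}\ge\kappa_1V_*/\sqrt d$, which implies (D.3).

**Proof of (D.3) for $\chi=1$.** We first look for an alternating pattern of positive density. Chebyshev's inequality gives $\|\mathbf H-A_{\mathbf 1}\mathbf 1\|_\infty\le R\sqrt d$ with probability at least $15/16$. Independently, $A_{\mathbf 1}$ lies in $[R\sqrt d,2R\sqrt d]$ with probability bounded below. So with probability at least $\kappa_2$, all four fields lie in $[0,3R\sqrt d]\subset[0,d)$.

On this event, (D.2) flips $\sigma$ at each of the four indices. Then either $\sigma_{n+1}\ne\sigma_{n'+1}$, or $\sigma$ shows an alternating pattern. It follows that either $\delta_{n+1}\ge\kappa_2/3$, which gives (D.3), or some alternating pattern $u$ has $\nu_u\ge w\kappa_2/3$.

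In the latter case take $\mathbf W=\mathbf H-A_{\mathbf 1}\mathbf 1-A_uu$. The two removed terms shift coordinates 1 and 3 by one integer, and coordinates 2 and 4 by another. In some order these shifts are $A_{\mathbf 1}$ and $A_{\mathbf 1}+A_u$. By the local limit bound, each pair of shifts of size at most $(R+2)\sqrt d$ has probability at least $\kappa_3/d$.

Condition on a value of $\mathbf W$ with $\|\mathbf W\|_\infty\le R\sqrt d$. Within the above range, at least $\lfloor\sqrt d\rfloor$ values of the first shift make both $H_{n-1}$ and $H_{n'-1}$ negative. This forces $\sigma_n=\sigma_{n'}=0$, whatever the earlier history. There are $|X|$ values of the second shift that make exactly one of $H_n$ and $H_{n'}$ negative. Together these choices force $\sigma_{n+1}\ne\sigma_{n'+1}$. By (D.4), $\delta_{n+1}\ge\kappa_4V_*/\sqrt d$, and (D.3) follows again.

**Conclusion.** We need a lower bound on $\delta_1$ that does not depend on $k$. With positive probability, $\sigma_0=1$ and (D.1) consists of a single inhibitor with $T\equiv1$. Then $\sigma=(1,0,0,\dots)$, so $T$ also equals this sequence with positive probability.

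Hence, with positive probability, $\sigma_0=0$ and (D.1) consists of one constant inhibitor and one activator with trajectory $(1,0,0,\dots)$. In that case $\sigma=(0,1,0,0,\dots)$. This bounds $\delta_1$ below by a positive number that may depend on $d$ and $\rho$, but not on $k$.

If $\kappa\sqrt d\ge2$, then (D.3) gives $\delta_{n+1}\ge\min(2\delta_n,\kappa^2/2)$. So there is $n_0$, independent of $k$, with $\delta_n\ge\kappa^2/2$ for all $n\ge n_0$. Finally $\Gamma(n,n+k)\ge w'\delta_n$, which proves (ii) with $\kappa_0=w'\kappa^2/2$. ∎
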